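\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{result}{Result}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Limits of the Lyapunov Functions Family Approach in Large Lossless Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct methods of transient stability assessment are intended for large
grids, so it matters how their guarantees scale. This paper determines the
scaling for the Lyapunov Functions Family (LFF) of Vu and Turitsyn. We
consider connected lossless networks of $n$ generators whose inertias,
dampings and total couplings lie between fixed positive bounds, with
equilibrium line angles bounded away from $\pi/2$. A method is measured by
the largest $\eps$ such that it certifies every state within $\eps$ of the
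equilibrium in each coordinate. One function, even when optimally adapted to
the state, gives $\eps$ of order $n^{-1/2}$ on every such network. Explicit
members of the same family, used jointly, give $n^{-1/6}$ on chains and
$n^{-1/4}$ on square lattices and complete networks, when the line weights
are comparable. We prove that the whole family can do no better on these
networks, and find the order of $\eps$ for every number $N$ of functions. For
variants based on sectors of width $\eta$ we prove
$\eps=O(\eta^{-1}\sqrt{N/n})$. On a uniform unloaded square lattice, $\eps$
tends to zero for any common sector and any number of functions. With
strongly damped machines the true stability radius does not shrink at all.
\end{abstract}

\section{Introduction}

An operator who screens contingencies by a direct method replaces a
simulation with an inequality. The value of a Lyapunov function at the
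post-fault state is compared with a critical value, and the state is declared
safe if it is smaller. The two sides behave differently as the grid grows.
The critical value is set by the cheapest way of pulling one machine out of
step, while the value at the post-fault state collects the deviations of all
machines. A mild disturbance can thus fail the test merely because it is
widespread.

The LFF approach of Vu and Turitsyn \cite{LFF} suggests a remedy. It builds
on the Lur'e--Postnikov functions of \cite{Willems,HillChong} and replaces
the energy by the whole cone of solutions of a Linear Matrix Inequality
(LMI), from which a function is selected to suit the given state. Later work
narrowed the sector that bounds the nonlinearity \cite{Robust} and refined
the geometry of the estimate \cite{Geometry}. Gains were demonstrated on test
systems. To our knowledge, it has remained unknown how much the cone can
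certify in a large network, even with a perfect selection algorithm.

This paper makes two main contributions, both for lossless networks with
uniformly bounded parameters, as specified in \eqref{eq.ass}. First, we show
that adapting one function cannot remove the difficulty. On sparse or
complete networks with comparable line weights, $N$ functions from a sector
LMI of fixed width certify only states of potential energy $O(N)$. Second, we
show that members of the LFF used jointly do go further, and we determine how
far. On a chain they certify states with energy of order $n^{2/3}$, and on a
square lattice or a complete network of order $n^{1/2}$. These functions are
explicit and need no Semi-Definite Programming. The stability radii that they
certify match, up to constant factors, upper bounds valid for the whole
family. Both directions come from one fact: at each generator, the LMI bounds
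the variance of the line weights of a Lyapunov function in terms of their
mean.

Several related works should be noted. Recent certificates built on one
global function include the modified energy of Choi and Li \cite{ChoiLi} and
the convex computation of the critical energy by Chertkov \cite{Chertkov}.
Using several functions at once is an old idea \cite{Bellman}, as is
attaching an energy to each machine \cite{Michel}. Our slowly varying weights
rely on controlling energy flux by dissipation, the mechanism that Gallay and
Slijep\v{c}evi\'c exploit in extended dissipative systems \cite{GS,Slij}. We
also use the hole-filling argument of Widman \cite{Widman} and the
monotonicity of overdamped networks \cite{BM}. Dimension-dependent limits are
known for the performance of linear networks \cite{Bamieh}, whereas the
limits here concern the certificates.

Section \ref{sec.model} sets up the model and the notion of certification.
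Section \ref{sec.family} describes the solutions of the LMI, and Section
\ref{sec.direct} applies this description to screening. Section
\ref{sec.examples} gives the certified radii for several classes of systems.
Sections \ref{sec.discussion} and \ref{sec.forward} discuss the scope of the
results and open questions. The proofs are in the Appendix.

\section{Transient Stability of Large Power Systems}\label{sec.model}

We use the lossless swing equations
\begin{align}\label{eq.swing}
m_k\ddot\delta_k+d_k\dot\delta_k+\sum_j w_{kj}\sin(\delta_k-\delta_j)=P_k
\end{align}
on a connected simple graph with $n\ge2$ generators. The line $e=\{k,j\}$
has weight $w_e=w_{kj}>0$, the product of its susceptance and the two voltage
magnitudes. Put $\bar w_k=\sum_{e\ni k}w_e$, and let $\delta^*$ be an
equilibrium with line angles $\delta_e^*$. Throughout the paper we assume
\begin{align}\label{eq.ass}
\Lambda^{-1}\le m_k,\,d_k,\,\bar w_k\le\Lambda,\qquad
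|\delta_e^*|\le\gamma<\pi/2 .
\end{align}
The letters $c,C$ denote positive constants that depend only on $\Lambda$ and
$\gamma$ and may change from line to line. We write $f\asymp g$ for
$cg\le f\le Cg$. A network is called \emph{sparse} if $w_e\ge\Lambda^{-1}$ on
every line, which bounds the degrees. It is called \emph{complete} if all
pairs are joined and $(\Lambda n)^{-1}\le w_e\le\Lambda/n$. The latter is an
idealization of a Kron-reduced grid.

The state is $x=(\theta,\omega)$, with $\theta=\delta-\delta^*$ and
$\omega=\dot\delta$. Let $E$ be the line-by-generator incidence matrix, and
write $\theta_e=(E\theta)_e$ and $\omega_e=(E\omega)_e$. Let $M,D,W$ be the
diagonal matrices of the $m_k,d_k,w_e$. Then \eqref{eq.swing} reads
\begin{align}\label{eq.ss}
\dot x=Ax-BF=\big(\omega,\,-M^{-1}(D\omega+E^TWF)\big),
\end{align}
where $F_e=F_e(\theta_e)=\sin(\delta_e^*+\theta_e)-\sin\delta_e^*$. Put
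$\phi_e(s)=\int_0^sF_e$.

The polytope $\cP$ of \cite{LFF} is given by $|\theta_e+2\delta_e^*|<\pi$
for all $e$. On a facet of line $e$ we have $|\theta_e|\ge\pi-2\gamma$. On
the closure of $\cP$ we have $|\theta_e|<2\pi$ and
\begin{align}\label{eq.phi}
0\le\theta_eF_e\le\theta_e^2,\qquad
c\,\theta_e^2\le\phi_e(\theta_e)\le\theta_e^2/2 .
\end{align}
The lower bound on $\phi_e$ holds because $\phi_e(s)/s^2$ extends to a
positive continuous function on a compact set of pairs $(s,\delta_e^*)$.

To cover later variants as well, let $\cP'\subseteq\cP$ confine each
$\theta_e$ to an open interval containing $0$. Suppose that
$\alpha_es^2\le sF_e(s)\le\beta_es^2$ on this interval, with
$0\le\alpha_e<\beta_e\le1$. The corresponding \emph{sector family}, of width
$\eta=\min_e(\beta_e-\alpha_e)$, consists of the functions
\begin{align}\label{eq.V}
V(x)=\tfrac12x^TQx+\sum_eK_e\phi_e(\theta_e)
\end{align}
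with $Q\succeq0$ and $K_e\ge0$ for which there are $H_e\ge0$ such that
\begin{multline}\label{eq.LMI}
x^TQ(Ax-BF)+\sum_eK_eF_e\omega_e\\
+\sum_eH_e(F_e-\alpha_e\theta_e)(\beta_e\theta_e-F_e)\le0
\end{multline}
for all vectors $x$ and $F$, treated as independent. The first two terms form
$\dot V$, so $V$ does not increase in $\cP'$. We write $K,H$ for the diagonal
matrices of the $K_e,H_e$.

The \emph{LFF} is the case $\cP'=\cP$, $\alpha_e=0$, $\beta_e=1$. There
\eqref{eq.LMI} is the LMI of \cite{LFF} evaluated on the vector $(x,-F)$.
Allowing semidefinite $Q,K,H$ only strengthens our upper bounds, and it makes
the energy a member, with $H=0$. The certificates of \cite{Robust}, applied
to \eqref{eq.swing}, belong to a sector family with $\alpha_e>0$.

The flow-out boundary consists of the points in the closure of $\cP'$ at
which some $\theta_e$ is an endpoint of its interval and
$\theta_e\omega_e\ge0$. A collection of members $V_i$ of one sector family
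\emph{certifies} $x_0\in\cP'$ if
\begin{align}\label{eq.cert}
\text{each flow-out point $z$ has $V_i(z)>V_i(x_0)$ for some $i$.}
\end{align}
This is exactly the condition under which the inequalities
$V_i(x(t))\le V_i(x_0)$ exclude every exit point. It includes the test
$V(x_0)<V_{\min}$ of \cite{LFF}, where $V_{\min}$ is the minimum of $V$ on
the flow-out boundary. A certified state stays in $\cP'$ and converges to
$\delta^*$ up to a common shift of the angles (Appendix \ref{app.conv}).

The \emph{certified radius} $\rho_N$ is the supremum of all $\eps$ such that
each state with $\|x\|_\infty\le\eps$ is certified by at most $N$ members of
the family. The members, and the common shift in $\delta^*$, may be chosen
anew for each state. Thus $\rho_1$ describes perfect adaptation, and
$\rho_\infty$ describes the use of the entire family.

\section{Structure of the family of Lyapunov functions}\label{sec.family}

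The energy has $K_e=w_e$. It is therefore natural to describe a member by its
relative weights $\kappa_e=K_e/w_e$, and by their mean and unnormalized
variance at each generator:
\begin{align*}
a_k=\frac1{\bar w_k}\sum_{e\ni k}w_e\kappa_e,\qquad
v_k=\sum_{e\ni k}w_e(\kappa_e-a_k)^2 .
\end{align*}
We also use $y_k=\theta_k+m_k\omega_k/d_k$, the angle at which machine $k$
would come to rest under damping alone.

\begin{result}\label{res.structure}
(a) Every solution of the LMI of the LFF has $H=hW$ for a scalar $h\ge0$, and
\begin{align}\label{eq.Q}
x^TQx=h\sum_kd_ky_k^2+\sigma\Big(\sum_kd_ky_k\Big)^2+\omega^TG\omega
\end{align}
with $\sigma\ge-h/\sum_kd_k$ and $G\succeq0$.

(b) In every sector family, with $h=\max_eH_e/w_e$,
\begin{align}\label{eq.var}
v_k\le Ch(h+a_k)\quad\text{for all }k.
\end{align}

(c) Conversely, let $\kappa_e\ge0$ be any weights with $v_k\le1+a_k$ for all
$k$. Put $b=1+\Lambda^3$ and $g_k=a_k+b-\Lambda m_k/d_k$. Then
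\begin{multline}\label{eq.explicit}
V_\kappa=\frac12\sum_k\big(\Lambda d_ky_k^2+m_kg_k\omega_k^2\big)\\
+\sum_ew_e(\kappa_e+b)\phi_e(\theta_e)
\end{multline}
belongs to the LFF, with $Q,K,H$ positive definite.
\end{result}

The proof is in Appendix \ref{app.structure}. Angle and cross terms like
those in $\sum d_ky_k^2$ are familiar, see for example \cite{ChoiLi}. Part
(a) says that the LMI admits essentially no others, so this part of $V$
cannot be concentrated on a region of the grid. The weights $\kappa_e$ can be
concentrated, but only at the rate given by (b) and attained in (c).

\section{Direct Method with several Lyapunov functions}\label{sec.direct}

We first bound what any $N$ functions can certify. Measure the deviation of
the line angles by the seminorm
\begin{align*}
I(\theta)=\Big[\sum_k\Big(\sum_{e\ni k}w_e|\theta_e|\Big)^2\Big]^{1/2}.
\end{align*}
On sparse and complete networks $I(\theta)^2\ge c\sum_ew_e\theta_e^2$, so it
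bounds the potential energy $\sum_ew_e\phi_e$. For sparse networks this is
immediate. For complete ones, the inner sum is at least
$|\theta_k-\bar\theta|/\Lambda$, where $\bar\theta$ is the average angle.

\begin{result}\label{res.count}
If $N$ members of a sector family of width $\eta$ certify a state
$(\theta,\omega)$, then $I(\theta)^2\le CN/\eta^2$. Consequently
\begin{align*}
\rho_N\le C\eta^{-1}\sqrt{N/n}.
\end{align*}
For the LFF, $\rho_1\asymp n^{-1/2}$ on every network satisfying
\eqref{eq.ass}.
\end{result}

The proof is in Appendix \ref{app.count}. It follows that neither a better
adaptation algorithm nor an exact computation of $V_{\min}$ can change the
order of the certified radius.

We now construct certificates that go beyond $n^{-1/2}$. For a set $Z$ of
generators, let $\dist(Z,e)$ be the graph distance from $Z$ to the nearer end
of $e$. For an integer $r\ge1$ define
\begin{align}\label{eq.bump}
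\kappa_e^{Z,r}=\frac1{8\Lambda}\big(r-\dist(Z,e)\big)_+^2 .
\end{align}
These weights satisfy the hypothesis of Result \ref{res.structure}(c).
Indeed, the distances of the lines at one generator $k$ differ by at most
one. With $c_0=1/(8\Lambda)$, their weights therefore differ by at most
$2\sqrt{c_0a_k}+c_0$, and $v_k\le\Lambda(8c_0a_k+2c_0^2)\le1+a_k$.

Let $\cB(k,r)$ be the set of generators within distance $r$ of $k$. The
energy stored there is $U_{k,r}=\sum_{j\in\cB(k,r)}U_j$, where
\begin{align*}
U_j=\tfrac12m_j\omega_j^2+\tfrac12\sum_{e\ni j}w_e\phi_e(\theta_e).
\end{align*}
We write $\|\cdot\|$ for the Euclidean norm and
$|\theta|_\circ=\min_s\|\theta-s\one\|$.

\begin{result}\label{res.local}
There are constants $c,C$ with the following properties for every sparse
network and every $x_0=(\theta,\omega)\in\cP$.

(a) Suppose that $U_{k,r}(x_0)\le c$ for all $k$, where $r\ge C\|x_0\|$ is a
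positive integer. Then the $n$ functions \eqref{eq.explicit} with weights
$\kappa^{\{k\},r}$ certify $x_0$.

(b) Suppose that $\omega=0$ and that some collection of members of the LFF
certifies $x_0$. Then $U_{k,r}(x_0)\le C$ for all $k$, where
$r=c|\theta|_\circ$.
\end{result}

The proof is in Appendix \ref{app.local}. For a state at rest, the common
shift can be chosen so that $\|x_0\|=|\theta|_\circ$. The two parts then
describe, up to the constants, all states at rest that the LFF can certify.
Where one function requires bounded energy in the whole grid, the family
requires bounded energy in each ball whose radius is the Euclidean size of
the disturbance.

\section{Results for example systems}\label{sec.examples}

\subsection{Chains and meshes}

Call a sparse network \emph{$\nu$-dimensional}, with $\nu\ge1$, if
\begin{align*}
\Lambda^{-1}\min(r^\nu,n)\le|\cB(k,r)|\le\Lambda r^\nu
\end{align*}
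for all $k$ and $r\ge1$. Chains and rings have $\nu=1$, and square lattices
have $\nu=2$. No symmetry is assumed.

\begin{result}\label{res.mesh}
On a $\nu$-dimensional network, for $1\le N\le\infty$, the LFF has
\begin{align*}
\rho_N\asymp\sqrt{\min\big(N,\,n^{2/(\nu+2)}\big)/n}.
\end{align*}
Here the constants also depend on $\nu$.
\end{result}

\subsection{Complete networks}

When all machines are neighbors, the weights \eqref{eq.bump} are of no use.
However, each line now contributes little to the variance $v_k$, and this
lets the weights be large on all lines of a few chosen machines.

\begin{result}\label{res.complete}
On a complete network, for $1\le N\le\infty$, the LFF has
\begin{align*}
\rho_N\asymp\min(N,n)^{1/4}\,n^{-1/2}.
\end{align*}
\end{result}

Results \ref{res.mesh} and \ref{res.complete} are proved in Appendix
\ref{app.radii} and summarized in Table \ref{tab}. The functions that attain
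these radii do not depend on the state, so they can be fixed offline.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Network & $\rho_1$ & $\rho_\infty$ & Least $N$ with $\rho_N\asymp\rho_\infty$\\
\hline
Chain & $n^{-1/2}$ & $n^{-1/6}$ & $n^{2/3}$\\
Square lattice & $n^{-1/2}$ & $n^{-1/4}$ & $n^{1/2}$\\
Complete & $n^{-1/2}$ & $n^{-1/4}$ & $n$\\
\hline
\end{tabular}
\caption{Certified radii of the LFF, up to constant factors}\label{tab}
\end{table}

\subsection{Uniform systems with narrow sectors}

Result \ref{res.structure}(a) depends on the sector having lower edge zero,
so one may hope to do better with the narrower sectors of \cite{Robust}. The
outcome depends on the topology. Consider identical machines, equal line
weights and $\delta^*=0$, and use the sector $[1-\eta,1]$ on all lines, with
$0<\eta\le1$. This sector is valid for $|\theta_e|<\theta_{\max}$, where
$\theta_{\max}\in(0,\pi]$ solves $\sin\theta_{\max}=(1-\eta)\theta_{\max}$.

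\begin{result}\label{res.narrow}
In this setting the following hold.

(a) On the complete network, with $\cP'=\{|\theta_e|<\theta_{\max}\}$ and a
fixed $\eta\le c$, we have $\rho_N\asymp\sqrt{\min(N,n)/n}$. Here the
constants also depend on $\eta$.

(b) On the periodic square lattice of even side $\ell\ge4$, with $n=\ell^2$,
for every $\eta$ and every $\cP'$ on which the sector is valid,
\begin{align*}
\rho_\infty\le C\eta^{-1}n^{-c\eta^2}.
\end{align*}
\end{result}

The proof is in Appendix \ref{app.narrow}. By (a), the dependence on $N$ and
$n$ in Result \ref{res.count} is sharp for all $N\le n$. In (b) we also have
$\rho_\infty\le\theta_{\max}/2$, and $\theta_{\max}\to0$ as $\eta\to0$. Hence
$\rho_\infty\to0$ on the lattice even if $\eta$ is tuned to $n$.

\section{Discussion of the results}\label{sec.discussion}

The decay of the certified radius need not reflect any real loss of
stability. If $d_k^2\ge4m_k\bar w_k$ for all $k$, then on every network
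satisfying \eqref{eq.ass} all states with $\|x\|_\infty\le c$ stay in $\cP$
and converge. This is a consequence of the known monotonicity of overdamped
networks \cite{BM}, and Appendix \ref{app.conv} gives the short argument. It
confines the trajectory using only the sector $[0,1]$, which is the same
information that the LFF uses. For such systems the gap between Table
\ref{tab} and a constant radius comes from the form of the certificates.

The scope of the results is limited in several ways. They concern growth in
$n$ for disturbances spread over the grid, and they are consistent with the
gains reported in \cite{LFF} on small systems. The constants are not
optimized and deteriorate for light damping. We have made no numerical tests.
The upper bounds apply to certification in the sense of \eqref{eq.cert}. They
do not cover the piecewise construction of \cite{Geometry}, methods that use
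the fault-on trajectory, functions of higher degree, or peak-to-peak gain
estimates such as \cite{Lee}.

\section{Path Forward}\label{sec.forward}

In practice, the results favor a collection of local functions over one
well-adapted function. A natural next step is to optimize the profile
\eqref{eq.bump} numerically for a given grid, and to find the size at which
the joint test overtakes the single one.

Two mathematical questions remain open. Result \ref{res.local}(b) is proved
only for states at rest, and we do not know the matching condition for
general velocities. We also do not claim that the exponent in Result
\ref{res.narrow}(b) is sharp. Its true dependence on $\eta$ would show how
much narrow sectors can gain on planar grids.

\section{Appendix}

By \eqref{eq.ass} and the Cauchy--Schwarz inequality,
\begin{gather}
\sum_ew_e\theta_e^2\le2\Lambda|\theta|_\circ^2,\qquad
I(\theta)\le2\Lambda|\theta|_\circ,\nonumber\\
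\|E^TWF\|^2\le2\Lambda\sum_ew_eF_e^2.\label{eq.basic}
\end{gather}

All upper bounds on $\rho_N$ use one test state. Let $\chi\in\{-1,1\}^n$
define a cut of maximum weight. At each generator $k$ the cut lines have
weight at least $\bar w_k/2$, since otherwise changing $\chi_k$ would enlarge
the cut. Let $x^\eps=(\eps\chi+s\one,0)$, with an arbitrary shift $s$. If
$x^\eps\notin\cP'$, it is not certified. Otherwise $|\theta_e|=2\eps$ on the
cut lines gives
\begin{align}\label{eq.test}
I(\theta)\ge c\eps\sqrt n,\quad|\theta|_\circ\ge c\eps\sqrt n,\quad
U_j\ge c\eps^2\ \text{for all }j.
\end{align}

\subsection{Proof of the convergence of certified states}\label{app.conv}

A first exit point $z$ from $\cP'$ would be a flow-out point with
$V_i(z)\le V_i(x_0)$ for all $i$. So a certified trajectory stays in $\cP'$.
It is bounded, because the energy does not increase and $\sum_kd_ky_k$ is
conserved. By LaSalle's principle applied to the energy, each limit point has
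$\omega=0$ and $E^TWF=0$. A limit point on the boundary would be a flow-out
point violating \eqref{eq.cert}, so all limit points lie in $\cP$. There
$\theta_eF_e>0$ unless $\theta_e=0$, and $\sum_ew_e\theta_eF_e=0$ gives
$E\theta=0$. The conserved quantity fixes the shift.

Now suppose that $d_k^2\ge4m_k\bar w_k$. Put $\tau_k=2m_k/d_k$ and
$\xi_k=\theta_k+\tau_k\omega_k$. In $\cP$ we can write
$w_eF_e=\hat w_e\theta_e$ with $0\le\hat w_e\le w_e$. Then
$\dot\theta_k=(\xi_k-\theta_k)/\tau_k$ and
\begin{align*}
\dot\xi_k=\frac{\theta_k-\xi_k}{\tau_k}
+\frac2{d_k}\sum_j\hat w_{kj}(\theta_j-\theta_k).
\end{align*}
The matrix of this system has zero row sums. Its off-diagonal entries are
nonnegative, since $1/\tau_k\ge2\bar w_k/d_k$. Hence
$\|(\theta,\xi)\|_\infty$ does not increase. A state with $\|x\|_\infty\le c$
therefore stays in a compact subset of $\cP$, and it converges as above.

\subsection{Proof of the structure of the family}\label{app.structure}

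\emph{Part (a).} Write $x^TQx=y^TSy+2y^TS'\omega+\omega^TG\omega$. From
\eqref{eq.ss}, $\dot y=-D^{-1}E^TWF$. In the variables $(y,\omega,F)$ the
left side of \eqref{eq.LMI} is affine in $y$. It is also bounded above, so
the coefficient of $y$ vanishes:
\begin{multline*}
E^THF-SD^{-1}E^TWF\\-S'M^{-1}(D\omega+E^TWF)=0
\end{multline*}
for all $\omega$ and $F$. Hence $S'=0$ and $SD^{-1}E^T=E^THW^{-1}$.

Multiplying on the left by $ED^{-1}$ shows that $(ED^{-1}E^T)HW^{-1}$ is
symmetric. If distinct lines $e,f$ meet at $k$, the $(e,f)$ entry of
$ED^{-1}E^T$ is $\pm1/d_k\ne0$, so $H_e/w_e=H_f/w_f$. By connectedness,
$H=hW$.

Now the symmetric matrix $S-hD$ vanishes on the range of $D^{-1}E^T$, which
is the hyperplane orthogonal to $d=(d_k)$. Thus $S=hD+\sigma dd^T$. Finally,
$Q\succeq0$ gives $G\succeq0$ and $\one^TS\one\ge0$, which is the bound on
$\sigma$.

\emph{Part (b).} Take a complex vector $F$ and a frequency $\Omega\ge1$, and
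set
\begin{align*}
\omega=-(D+\ii\Omega M)^{-1}E^TWF,\qquad\theta=\omega/(\ii\Omega).
\end{align*}
Then $Ax-BF=\ii\Omega x$. Apply \eqref{eq.LMI} to the real and imaginary
parts of $(x,F)$ and add. The term with $Q$ is
$\operatorname{Re}(\ii\Omega x^*Qx)=0$. The term with $H$ has modulus at most
$h\sum w_e(|F_e|+|\theta_e|)^2$, which is at most $Ch\sum w_e|F_e|^2$ by
\eqref{eq.basic}. Therefore
\begin{multline}\label{eq.freq}
-\operatorname{Re}\sum_j
\frac{\overline{(E^TKF)_j}\,(E^TWF)_j}{d_j+\ii\Omega m_j}\\
\le Ch\sum_ew_e|F_e|^2 .
\end{multline}

Fix $k$ with $v_k>0$, and choose
\begin{align*}
F_e=E_{ek}\big(1+\ii(\kappa_e-a_k)/\sqrt{v_k}\big),
\end{align*}
which vanishes unless $e\ni k$. Then $\sum w_e|F_e|^2=\bar w_k+1$,
$(E^TWF)_k=\bar w_k$ and $(E^TKF)_k=\bar w_ka_k+\ii\sqrt{v_k}$. The index
$j=k$ contributes
\begin{align*}
\frac{\bar w_k(\Omega m_k\sqrt{v_k}-\bar w_ka_kd_k)}{d_k^2+\Omega^2m_k^2}
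\ge\frac{c\sqrt{v_k}}{\Omega}-\frac{Ca_k}{\Omega^2}
\end{align*}
to the left side of \eqref{eq.freq}. A neighbor $j$, joined to $k$ by $e$,
contributes $-K_ew_e|F_e|^2d_j/(d_j^2+\Omega^2m_j^2)$. Since
$K_e\le\bar w_ka_k$, the neighbors together contribute at least
$-Ca_k/\Omega^2$. Thus
\begin{align*}
\sqrt{v_k}\le C(h\Omega+a_k/\Omega)\quad\text{for all }\Omega\ge1.
\end{align*}
Take $\Omega^2=1+a_k/h$, or let $\Omega\to\infty$ if $h=0$.

\emph{Part (c).} We have $g_k\ge1+a_k$, so $Q$ is positive definite. Take
$H=\Lambda W$. Direct substitution shows that the left side of
\eqref{eq.LMI} equals
\begin{align*}
-\sum_kg_kd_k\omega_k^2+\sum_ew_e(F_e\Delta_e-\Lambda F_e^2),
\end{align*}
where $\Delta_e=\sum_kE_{ek}(\kappa_e-a_k)\omega_k$. Now
$F_e\Delta_e-\Lambda F_e^2\le\Delta_e^2/(4\Lambda)$ and
$\sum_ew_e\Delta_e^2\le2\sum_kv_k\omega_k^2$. The expression is therefore at
most $\sum_k(v_k/(2\Lambda)-g_kd_k)\omega_k^2\le0$. This proves (c).

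For later use, \eqref{eq.phi} and \eqref{eq.basic} give, on the closure of
$\cP$,
\begin{align}
V_\kappa(x)&\ge c\Big(\|x\|^2+\sum_ew_e\kappa_e\theta_e^2\Big),
\label{eq.low}\\
V_\kappa(x)&\le C\Big(\|x\|^2+\sum_ka_k\omega_k^2
+\sum_ew_e\kappa_e\theta_e^2\Big)\label{eq.up}\\
&\le C\|x\|_\infty^2\Big(n+\sum_ew_e\kappa_e\Big).\label{eq.box}
\end{align}

\subsection{Proof of the bound for $N$ functions}\label{app.count}

Put $\mu_e=(\alpha_e+\beta_e)/2$. Since $\beta_e\ge F_e'(0)\ge\cos\gamma$, we
have $c\le\mu_e\le1$. For any member $V$, the quadratic form
$\widetilde V=\frac12x^TQx+\frac12\sum K_e\mu_e\theta_e^2$ is nonnegative,
and $\widetilde V\asymp V$ on the closure of $\cP$. Substituting
$F_e=\mu_e\theta_e+u_e$ in \eqref{eq.ss} gives the linear system
\begin{align}\label{eq.lin}
M\ddot\theta+D\dot\theta+L\theta=-E^TWu,
\end{align}
with $L=E^TW\operatorname{diag}(\mu_e)E$. This system does not depend on $V$.
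Along its solutions, \eqref{eq.LMI} gives
\begin{align}\label{eq.diss}
\frac{d\widetilde V}{dt}+\sum_eK_eu_e\dot\theta_e
+\sum_eH_e\Big(\frac{\eta^2}4\theta_e^2-u_e^2\Big)\le0 .
\end{align}

\emph{Step 1: a lower bound on $V(x_0)$.} Let $\theta(t)$ solve
\eqref{eq.lin} with $u=0$ and initial state $x_0\in\cP'$. Define
\begin{align*}
s_e=\Big(\int_0^1\theta_e(t)^2dt\Big)^{1/2},\qquad p_k=\sum_{e\ni k}w_es_e .
\end{align*}
By \eqref{eq.diss}, $\widetilde V$ does not increase along this solution,
which gives $\sum K_es_e^2\le C\widetilde V(x_0)$. Integrating
\eqref{eq.diss} gives $\eta^2\sum H_es_e^2\le4\widetilde V(x_0)$. Hence
\begin{align}\label{eq.step1}
\sum_e(H_e+K_e)s_e^2\le C\eta^{-2}V(x_0).
\end{align}

\emph{Step 2: $I(\theta(0))\le C\|p\|$.} Minkowski's inequality gives
$\int_0^1I(\theta(t))^2dt\le\|p\|^2$. Let $\theta^0(t)$ solve
$M\ddot\theta^0+D\dot\theta^0=0$ with the same initial state. Since
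$\|L\theta\|\le I(\theta)$, variation of constants gives
$\|\theta(t)-\theta^0(t)\|\le\Lambda\|p\|$ on $[0,1]$. By \eqref{eq.basic},
$\int_0^1I(\theta^0(t))^2dt\le C\|p\|^2$.

For $e=\{k,j\}$, the function $\theta_e^0$ is annihilated by the operator
$\partial_t(\partial_t+d_k/m_k)(\partial_t+d_j/m_j)$. On solutions of this
equation with unit initial data, the $L^1[0,1]$ norm is positive and depends
continuously on the data and the coefficients. These range over a compact
set, so $|\theta_e(0)|\le C\int_0^1|\theta_e^0|\,dt$. Multiply by $w_e$, sum
over $e\ni k$, square, and sum over $k$. The result is
$I(\theta(0))^2\le C\int_0^1I(\theta^0(t))^2dt\le C\|p\|^2$.

\emph{Step 3: one flow-out point for each generator.} Fix $k$ with $p_k>0$.
Solve \eqref{eq.lin} from the zero state with the constant input
$u_e=-E_{ek}s_e$. For $t\le1$, integrating \eqref{eq.diss} gives
\begin{align*}
\widetilde V\le\sum_eK_e|u_e\theta_e|+\sum_eH_eu_e^2 .
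\end{align*}
As $|u_e\theta_e|\le\mu_e\theta_e^2/4+u_e^2/\mu_e$, we obtain
$\widetilde V\le C\sum_{e\ni k}(H_e+K_e)s_e^2$.

The force $f=-E^TWu$ has $f_k=p_k$, $f_j\le0$ for $j\ne k$, and
$\|f\|\le2p_k$. The coefficients of \eqref{eq.lin} and $M^{-1}$ have norm at
most $C$, so $\|\theta(t)-t^2M^{-1}f/2\|\le Ct^3p_k$. At a small fixed time,
every line $e\ni k$ thus has $|\theta_e|\ge cp_k$. Multiplied by
$2\pi/(cp_k)$, the solution leaves $\cP'$ by that time. Its first exit point
$\hat z^k$ is a flow-out point, because $\dot\theta=\omega$. This point does
not depend on $V$, and
\begin{align}\label{eq.step3}
p_k^2\,V(\hat z^k)\le C\sum_{e\ni k}(H_e+K_e)s_e^2 .
\end{align}

\emph{Step 4: counting.} By \eqref{eq.step1} and \eqref{eq.step3}, every
member satisfies $\sum_kp_k^2V(\hat z^k)\le C\eta^{-2}V(x_0)$, the sum being
over $p_k>0$. So the indices $k$ with $V(\hat z^k)>V(x_0)$ have total weight
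$\sum p_k^2\le C\eta^{-2}$. If $V(x_0)=0$, there are no such indices. When
$N$ members certify $x_0$, their $N$ index sets cover all $k$ with $p_k>0$.
Hence $\|p\|^2\le CN/\eta^2$, and Step 2 proves the first claim of Result
\ref{res.count}.

The bound on $\rho_N$ follows from \eqref{eq.test}. For the lower bound on
$\rho_1$, take $\kappa=0$. Then $V_\kappa\ge c$ on the boundary of $\cP$ by
\eqref{eq.low}, while $V_\kappa(x)\le Cn\|x\|_\infty^2$ by \eqref{eq.box}.

\subsection{Proof of the local energy criterion}\label{app.local}

\emph{Part (a).} Let $\kappa=\kappa^{\{k\},r}$. On the facets of every line
$e\ni k$, \eqref{eq.low} gives $V_\kappa\ge cr^2$. All weights are at most
$r^2$, and a line of positive weight has both ends in $\cB(k,r)$. So
\eqref{eq.up} and \eqref{eq.phi} give
\begin{align*}
V_\kappa(x_0)\le C\big(\|x_0\|^2+r^2U_{k,r}(x_0)\big).
\end{align*}
For suitable constants in the hypothesis this is less than $cr^2$. Every
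facet is treated by some $k$, so \eqref{eq.cert} holds.

\emph{Part (b).} We begin with two bounds that hold for the LFF on any
network. Let $\mathbf e_k$ be the $k$th unit vector, and let
\begin{align*}
z^k=\Big(s\big(\mathbf e_k-d_k\one/\textstyle\sum_jd_j\big),\,0\Big),
\end{align*}
where $s\in(0,2\pi)$ is the value at which this ray meets the boundary of
$\cP$. This is a flow-out point with $\sum_jd_jy_j=0$, and only the lines at
$k$ are displaced. By \eqref{eq.Q}, every member satisfies
\begin{align}\label{eq.zk}
V(z^k)\le C(h+a_k).
\end{align}
The bound on $\sigma$ shows that the first two terms of \eqref{eq.Q} sum to
at least $h\min_s\sum d_k(y_k-s)^2$. With \eqref{eq.phi} and
\eqref{eq.basic}, each $(\theta,0)\in\cP$ therefore satisfies
\begin{align}\label{eq.rest}
V(\theta,0)\ge c\Big(h|\theta|_\circ^2
+\sum_ew_e(h+\kappa_e)\theta_e^2\Big).
\end{align}

Now let the network be sparse, and put $\lambda_k=\sqrt{h+a_k}$. By
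\eqref{eq.var}, $|\kappa_e-a_k|\le C\sqrt h\,\lambda_k$ for $e\ni k$. Using
this at both ends of $e=\{k,j\}$ gives
$|\lambda_k^2-\lambda_j^2|\le C\sqrt h(\lambda_k+\lambda_j)$, and so
\begin{align}\label{eq.lip}
|\lambda_k-\lambda_j|\le C_0\sqrt h
\end{align}
for a constant $C_0\ge2$. The same bound gives
$\lambda_k^2\le h+\kappa_e+\lambda_k^2/2+Ch$, hence
$h+\kappa_e\ge c\lambda_k^2$. Thus \eqref{eq.rest} implies
\begin{align*}
V(x_0)\ge c\Big(h|\theta|_\circ^2+\sum_j\lambda_j^2U_j\Big).
\end{align*}

We may assume $|\theta|_\circ>0$. Let $r>0$. If $\lambda_k\le2C_0r\sqrt h$,
then $h\ge c\lambda_k^2/r^2$. Otherwise \eqref{eq.lip} gives
$\lambda_j\ge\lambda_k/2$ on $\cB(k,r)$. In both cases, by \eqref{eq.zk},
\begin{align*}
V(x_0)\ge c_1\min\big(|\theta|_\circ^2/r^2,\;U_{k,r}\big)\,V(z^k)
\end{align*}
for a constant $c_1$. Take $r=\sqrt{c_1}\,|\theta|_\circ$. If
$U_{k,r}\ge1/c_1$, then $V(z^k)\le V(x_0)$ for every member of the LFF, and
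\eqref{eq.cert} fails.

\subsection{Proof of the formulas for the certified radius}\label{app.radii}

\emph{Result \ref{res.mesh}, upper bound.} Suppose that $x^\eps$ is
certified. Result \ref{res.count} gives $n\eps^2\le CN$. Result
\ref{res.local}(b), \eqref{eq.test} and the growth of balls give
\begin{align*}
\eps^2\min\big((\eps\sqrt n)^\nu,n\big)\le C .
\end{align*}
This also holds when the radius is less than one, since a ball contains its
center. Hence $n\eps^2\le Cn^{2/(\nu+2)}$.

\emph{Result \ref{res.mesh}, lower bound.} Let $r$ be the largest integer
with $r^2\le N$ and $r^{\nu+2}\le n$. Let $Z$ be a maximal set of generators
at pairwise distances greater than $r$. The balls of radius $r/2$ around them
are disjoint, so $|Z|\le Cn/r^\nu$. Split $Z$ into at most $r^2$ nonempty
groups $Z_i$ of size at most $|Z|/r^2+1$, and use the weights
$\kappa^{Z_i,2r}$. For each group,
\begin{align*}
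\sum_ew_e\kappa_e\le Cr^2\,|Z_i|\,r^\nu\le C(n+r^{\nu+2})\le Cn .
\end{align*}
By \eqref{eq.box}, each function is at most $Cn\|x\|_\infty^2$. By the
maximality of $Z$, every line is within distance $r$ of some $Z_i$. By
\eqref{eq.low}, the corresponding function is at least $cr^2$ on the facets
of that line. So all states with $\|x\|_\infty\le cr/\sqrt n$ are certified.
They lie in $\cP$ because $r\le\sqrt n$.

\emph{Result \ref{res.complete}, upper bound.} Let $\bar a$ be the average
of the $a_k$. For $e=\{k,j\}$ we have
$(a_k-a_j)^2\le2(\kappa_e-a_k)^2+2(\kappa_e-a_j)^2$. Summing with the weights
$w_e\ge(\Lambda n)^{-1}$ and using \eqref{eq.var} gives
\begin{align*}
\sum_k(a_k-\bar a)^2\le2\Lambda\sum_kv_k\le Cnh(h+\bar a).
\end{align*}
By \eqref{eq.zk}, it follows that $\sum_kV(z^k)^2\le Cn(h+\bar a)^2$.

The sum of $w_e\kappa_e$ over the cut lines at $k$ is nonnegative. By
Cauchy--Schwarz and \eqref{eq.var}, it is also at least
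\begin{align*}
a_k\bar w_k/2-\sqrt{\bar w_kv_k}\ge ca_k-Ch .
\end{align*}
So the sum of $w_e(h+\kappa_e)$ over these lines is at least $c(h+a_k)$, and
\eqref{eq.rest} gives $V(x^\eps)\ge c\eps^2n(h+\bar a)$. Therefore
\begin{align*}
\sum_kV(z^k)^2\le\frac{C}{\eps^4n}\,V(x^\eps)^2 .
\end{align*}
One member can thus exceed $V(x^\eps)$ at no more than $C/(\eps^4n)$ of the
$n$ points $z^k$. Certification requires this number to be at least $1$ and
at least $n/N$. Hence $\eps^4n^2\le C\min(N,n)$.

\emph{Result \ref{res.complete}, lower bound.} We may assume $N\le n$. Split
the generators into $N$ groups of size at most $2n/N$. For each group, let
$\kappa_e=\sqrt{N/(2\Lambda)}$ on the lines that meet it and $\kappa_e=0$
elsewhere. Then $v_k=0$ inside the group, and
$v_k\le\sum_{e\ni k}w_e\kappa_e^2\le1$ outside it. So Result
\ref{res.structure}(c) applies. Also $\sum w_e\kappa_e\le Cn$, whence
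$V_\kappa(x)\le Cn\|x\|_\infty^2$.

At any boundary point of $\cP$, some $k$ has
$|\theta_k-\bar\theta|\ge\pi/2-\gamma$. For the group containing $k$,
\eqref{eq.low} gives
\begin{align*}
V_\kappa\ge\frac{c\sqrt N}n\sum_j(\theta_k-\theta_j)^2\ge c\sqrt N .
\end{align*}
So all states with $\|x\|_\infty\le cN^{1/4}n^{-1/2}$ are certified.

\subsection{Proof of the bounds for narrow sectors}\label{app.narrow}

Here $\mu_e=\mu=1-\eta/2$, and $m,d$ are the common inertia and damping.

\emph{Part (a).} The upper bound follows from Result \ref{res.count} and
$\rho_N\le\pi$. For the lower bound, write $w_e=w/n$ and let a tilde denote
the deviation from the average over the generators. With $f=-E^TWu$,
equation \eqref{eq.lin} gives
\begin{align*}
m\dot{\tilde\omega}_k+d\tilde\omega_k+\mu w\tilde\theta_k=f_k,\qquad
f_k^2\le\frac Cn\sum_{e\ni k}u_e^2 .
\end{align*}
This oscillator is asymptotically stable, and its parameters range over a
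compact set. The Lyapunov equation therefore provides a quadratic form
$q_k\asymp\tilde\theta_k^2+\tilde\omega_k^2$ with
\begin{align*}
\dot q_k\le-\tilde\theta_k^2+\frac{C_2}n\sum_{e\ni k}u_e^2,
\end{align*}
where $C_2$ is a constant independent of $\eta$.

Assume $N\le n$ and split the generators into $N$ groups of size at most
$2n/N$. For each group, put $\pi_k=1+N$ inside it and $\pi_k=1$ outside. The
average of the $\pi_k$ is at most $3$. Take $V=\sum\pi_kq_k$, $K=0$, and
$H_e=C_2(\pi_k+\pi_j)/n$ for $e=\{k,j\}$. Then
\begin{align*}
\sum_eH_e\theta_e^2\le2C_2\sum_k(\pi_k+3)\tilde\theta_k^2
\le8C_2\sum_k\pi_k\tilde\theta_k^2 .
\end{align*}
The left side of \eqref{eq.LMI} equals
$\dot V+\sum H_e(\eta^2\theta_e^2/4-u_e^2)$. It is thus at most
$(2C_2\eta^2-1)\sum\pi_k\tilde\theta_k^2$, and $V$ is a member when
$2C_2\eta^2\le1$.

Each of these functions is at most $Cn\|x\|_\infty^2$. At a boundary point
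some $|\tilde\theta_k|\ge\theta_{\max}/2$, and the function of that group is
at least $cN\theta_{\max}^2$. Hence $\rho_N\ge c\,\theta_{\max}\sqrt{N/n}$.

\emph{Part (b).} We first show that $H$ cannot be concentrated. If
$\omega=0$ and $E^TF=0$, then $Ax-BF=0$, and \eqref{eq.LMI} becomes
\begin{align}\label{eq.static}
\frac{\eta^2}4\sum_eH_e\theta_e^2\le\sum_eH_e(F_e-\mu\theta_e)^2 .
\end{align}
Place the origin at an end of a line with the largest $H_e$. Let
$\mathcal H(r)$ be the sum of $H_e$ over the lines with midpoint in
$[-r,r]^2$. For $1\le r<\ell/8$, let $\zeta$ be a cutoff with values in
$[0,1]$ and Lipschitz constant $1/r$, equal to $1$ on $[-2r,2r]^2$ and to $0$
outside $[-3r,3r]^2$.

Put $\theta=\xi_1\zeta(\xi)$ at the lattice site $\xi$, and
$\psi=\mu\xi_2\zeta(\xi)$ at the cell center $\xi$. Orient each line so that
$\theta_e$ is the value at its head minus the value at its tail. Let $F_e$ be
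the value of $\psi$ on its left minus the value on its right. The sum of the
outgoing $F_e$ at each site telescopes, so $E^TF=0$.

On lines with midpoint in $[-r,r]^2$ we have $F_e=\mu\theta_e$, and
$|\theta_e|=1$ if the line is horizontal. On lines with midpoint outside
$[-4r,4r]^2$, both $F_e$ and $\theta_e$ vanish. On the remaining lines, both
are bounded by an absolute constant. Apply \eqref{eq.static} to this pair and
to its rotation by a right angle, and add. We obtain
\begin{align*}
\eta^2\mathcal H(r)\le C\big(\mathcal H(4r)-\mathcal H(r)\big),
\end{align*}
that is, $\mathcal H(4r)\ge(1+c\eta^2)\mathcal H(r)$. Iterating over
$r=1,4,16,\dots$, as in the hole-filling argument of \cite{Widman}, yields
\begin{align}\label{eq.spread}
\sum_eH_e\ge c\,h\,n',\qquad n'=n^{c_2\eta^2},
\end{align}
for a constant $0<c_2\le1$. For $\ell\le8$ this bound is trivial.

Now take $x_0=x^\eps$. The maximum cut $\chi$ is the checkerboard, which is
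an eigenvector of $L$. So all the numbers $s_e$ of Appendix \ref{app.count}
are equal, and $s_e\ge c\eps$ by Step 2 and \eqref{eq.test}. Fix any $k$.
Then \eqref{eq.step1}, \eqref{eq.step3} and \eqref{eq.spread} give
\begin{align*}
V(x^\eps)\ge c\eta^2\eps^2\Big(hn'+\sum_ja_j\Big),\qquad
V(\hat z^k)\le C\lambda_k^2 .
\end{align*}

Inequality \eqref{eq.lip} used only \eqref{eq.var}, so it holds here. Let
$r=(n')^{1/4}$. If $\lambda_k\le2C_0r\sqrt h$, then
$hn'\ge c\lambda_k^2\sqrt{n'}$. Otherwise $h<\lambda_k^2/16$, and
$\lambda_j\ge\lambda_k/2$ on $\cB(k,r)$. Then $a_j\ge\lambda_k^2/8$ at no
fewer than $cr^2=c\sqrt{n'}$ generators. In both cases
\begin{align*}
V(x^\eps)\ge c\eta^2\eps^2\sqrt{n'}\;V(\hat z^k)
\end{align*}
for every member of the family. So $x^\eps$ is not certified when
$\eps\ge C\eta^{-1}(n')^{-1/4}$, which proves (b).

\begin{thebibliography}{99}

\bibitem{LFF} T.~L. Vu and K.~Turitsyn, ``Lyapunov functions family approach
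to transient stability assessment,'' \emph{IEEE Trans. Power Syst.}, vol.~31,
no.~2, 2016; arXiv:1409.1889.

\bibitem{Willems} J.~L. Willems and J.~C. Willems, ``The application of
Lyapunov methods to the computation of transient stability regions for
multimachine power systems,'' \emph{IEEE Trans. Power App. Syst.},
vol.~PAS-89, no.~5/6, 1970.

\bibitem{HillChong} D.~J. Hill and C.~N. Chong, ``Lyapunov functions of
Lur'e--Postnikov form for structure preserving models of power systems,''
\emph{Automatica}, vol.~25, no.~3, pp.~453--460, 1989.

\bibitem{Robust} T.~L. Vu and K.~Turitsyn, ``A framework for robust
assessment of power grid stability and resiliency,'' \emph{IEEE Trans. Autom.
Control}, vol.~62, no.~3, 2017; arXiv:1504.04684.

\bibitem{Geometry} T.~L. Vu and K.~Turitsyn, ``Geometry-based estimation of
stability region for a class of structure preserving power grids,''
arXiv:1501.07884, 2015.

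\bibitem{ChoiLi} Y.-P. Choi and Z.~Li, ``On the region of attraction of
phase-locked states for swing equations on connected graphs with
inhomogeneous dampings,'' arXiv:1610.08437, 2016.

\bibitem{Chertkov} M.~Chertkov, ``When gigawatts of computational load
disappear: Cycle-space certificates for grid synchronization and transient
stability,'' arXiv:2609.27989, 2026.

\bibitem{Bellman} R.~Bellman, ``Vector Lyapunov functions,'' \emph{J. SIAM
Control, Ser.~A}, vol.~1, 1962.

\bibitem{Michel} A.~N. Michel, A.~A. Fouad, and V.~Vittal, ``Power system
transient stability using individual machine energy functions,'' \emph{IEEE
Trans. Circuits Syst.}, vol.~30, no.~5, 1983.

\bibitem{GS} T.~Gallay and S.~Slijep\v{c}evi\'c, ``Distribution of energy and
convergence to equilibria in extended dissipative systems,''
arXiv:1212.1573, 2012.

\bibitem{Slij} S.~Slijep\v{c}evi\'c, ``The energy flow of dissipative systems
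on infinite lattices,'' arXiv:1301.3304, 2013.

\bibitem{Widman} K.-O. Widman, ``H\"older continuity of solutions of elliptic
systems,'' \emph{Manuscripta Math.}, vol.~5, 1971.

\bibitem{BM} C.~Baesens and R.~S. MacKay, ``A novel preserved partial order
for cooperative networks of units with overdamped second order dynamics, and
application to tilted Frenkel--Kontorova chains,'' \emph{Nonlinearity},
vol.~17, 2004.

\bibitem{Bamieh} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson,
``Coherence in large-scale networks: Dimension-dependent limitations of local
feedback,'' arXiv:1112.4011, 2011.

\bibitem{Lee} D.~Lee, L.~Aolaritei, T.~L. Vu, and K.~Turitsyn, ``Robustness
against disturbances in power systems under frequency constraints,''
arXiv:1803.00817, 2018.

\end{thebibliography}
\end{document}
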